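# OPTIMAL INFERENCE FOR A MONOTONE DENSITY IN ARBITRARY $s$-SAMPLE BIASED SAMPLING MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decreasing density $g$ on $[0,1]$, with a known bound $g(0)/g(1)\le e^B$, is observed through $s$ biased samples with known integrable weight functions. The design is otherwise unrestricted: the weights may vanish or be unbounded, the samples need not overlap, and each may consist of one observation. Up to constants free of the design and of the sample size, we determine three quantities. The first is the shortest expected length of an honest confidence interval for $g(t_0)$, at each decreasing density with $g(0)/g(1)\le e^{B/2}$. The second is the minimax risk for $g(t_0)$ over classes of bounded relative steepness. The third is the minimax risk for the distribution function at a fixed interior point, over the whole model. No smoothness is assumed, and each answer is an explicit variational functional of the design. One interval is optimal at all of the above densities whose logarithmic slope is bounded away from zero and infinity. In contrast with monotone regression, there are designs in which no interval is optimal at every density.

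*Keywords and phrases:* biased sampling, honest confidence interval, minimax risk, modulus of continuity, shape constraint, truncation.

## 1. Introduction.

### 1.1. *Background and Problem Formulation.*

Vardi (1985) and Gill, Vardi and Wellner (1988) showed how to recover a distribution function from a fixed number of overlapping biased samples. El Barmi and Nelson (2002) estimated a decreasing density from one biased sample. Chan, Ling, Sit and Yam (2018) treated several samples, and proved that the monotone maximum likelihood estimator (MLE) has a Chernoff limit at rate $n^{1/3}$. The same authors (2021) proved it asymptotically equivalent to a Grenander-type estimator.

The theorem of Chan et al. (2018) assumes a fixed number of samples of comparable sizes, regular weights bounded away from zero and infinity, and a smooth, strictly decreasing density. The design then affects only a constant. It matters much more when each subject has its own truncation interval, as in Efron and Petrosian (1999), or when the samples overlap little. We ask how accurately a monotone density can be learned from a *given* design, whatever that design is.

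A *design* consists of sample sizes $n_i\ge1$ and known weights $w_i\ge0$ on $[0,1]$ with $0<\int w_i<\infty$, for $i=1,\dots,s$. Put $n\triangleq\sum_i n_i$. The observations are independent, and those in sample $i$ have density $w_ig/\int w_ig$.

Fix $B\ge2$, $t_0\in(0,1)$ and $\alpha\in(0,1/2)$. The model is
$$\mathcal G_B\triangleq\{g:\ g\text{ is a decreasing density on }[0,1],\ g(0)\le e^Bg(1)\}.$$
An interval $J$ for a parameter is *honest* if it covers that parameter with probability at least $1-\alpha$ under every $g\in\mathcal G_B$. **The letters $c$ and $C$ denote positive constants that depend only on $B$ and $\alpha$.**

Let $\mu_i(dx)\triangleq w_i(x)dx/\int w_i$. The design enters our results through the form
$$\mathcal E(\varphi,\psi)\triangleq\sum_{i=1}^s n_i\operatorname{Cov}_{\mu_i}(\varphi,\psi),\qquad \mathcal E(\varphi)\triangleq\mathcal E(\varphi,\varphi).$$
Write $\operatorname{osc}\varphi\triangleq\sup\varphi-\inf\varphi$, and let $V(\varphi)$ be the total variation of $\varphi$. For $g_0\in\mathcal G_B$, let
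$$\Phi(g_0)\triangleq\{\varphi:\ g_0e^{\varphi}\text{ is decreasing},\ \operatorname{osc}\varphi\le1\},$$
and define three moduli:
$$\begin{aligned}
\omega(g_0)&\triangleq\sup\Big\{\int_0^1|\varphi-\varphi(t_0)|:\ \varphi\in\Phi(g_0),\ \mathcal E(\varphi)\le1\Big\},\\
\rho(g_0)&\triangleq\sup\Big\{\int_0^1|\varphi-\varphi(t_0)|:\ \varphi,-\varphi\in\Phi(g_0),\ \mathcal E(\varphi)\le1\Big\},\\
\kappa&\triangleq\sup\Big\{\Big|\int_0^u\varphi-u\int_0^1\varphi\Big|:\ u\in[0,1],\ V(\varphi)\le1,\ \mathcal E(\varphi)\le1\Big\}.
\end{aligned}$$
Finally, let
$$\mathcal G_B(g_0,K)\triangleq\{g\in\mathcal G_B:\ g_0^K/g\text{ is decreasing}\}.$$
These are the densities whose logarithm falls at most $K$ times as fast as $\log g_0$. For $g_*(x)\propto e^{-x}$, the condition says that $\log g$ is $K$-Lipschitz.

**THEOREM 1.1.** *For every design and every $g_0\in\mathcal G_{B/2}$,*
$$c\,\omega(g_0)\le\inf_J\mathbb E_{g_0}|J|\le C\,\omega(g_0),$$
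*where $J$ ranges over honest intervals for $g(t_0)$. Moreover, one honest interval, constructed with $g_0$ as a reference, satisfies $\mathbb E_g|J|\le CK\omega(g_0)$ for all $K\ge1$ and all $g\in\mathcal G_B(g_0,K)$.*

The density $g_0$ may have jumps, flat parts or a singular derivative. The reference need not be the truth. Suppose that $g\in\mathcal G_{B/2}$ is continuous and $K^{-1}\le-(\log g)'\le K$, as under the density assumptions of Chan et al. (2018). Then $\varphi\in\Phi(g_*)$ implies $\varphi/K\in\Phi(g)$, so that $\omega(g_*)\le K\omega(g)$. The single interval built from $g_*$ is therefore within a factor $CK^2$ of the shortest possible at every such $g$, in every design.

**THEOREM 1.2.** *For every design, every $g_0\in\mathcal G_{B/2}$ and every $K\ge2$,*
$$c\,\rho(g_0)\le\inf_T\sup_{g\in\mathcal G_B(g_0,K)}\mathbb E_g|T-g(t_0)|\le CK\rho(g_0).$$
*The estimator giving the upper bound does not depend on $K$.*

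The next result concerns $G(t)\triangleq\int_0^tg$ and involves no reference density.

**THEOREM 1.3.** *Let $t\in(0,1)$.*

(i) *For every design,*
$$c\min(t,1-t)\,\kappa\le\inf_T\sup_{g\in\mathcal G_B}\mathbb E_g|T-G(t)|\le C\kappa .$$
*There is an honest interval for $G(t)$ of length $C\kappa$. For any $v$ of bounded variation, $\int vg$ can be estimated with risk at most $CV(v)\kappa$ over $\mathcal G_B$.*

(ii) *If every $w_i$ is the indicator of an interval, then every honest interval for $G(t)$ has expected length at least $c\min(t,1-t)\kappa$ at every $g_0\in\mathcal G_{B/2}$.*

Thus, under arbitrary interval truncation, one interval for $G(t)$ has optimal order throughout $\mathcal G_{B/2}$. Cai, Low and Xia (2013) proved such simultaneous optimality for the value of a monotone regression function. For the value of a density under biased sampling it can fail, so the reference in Theorem 1.1 cannot be removed in general.

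**THEOREM 1.4.** *Let $t_0=1/2$. There is a sequence of designs with $n\to\infty$, and there are finite sets $\mathcal F_n\subset\mathcal G_{B/2}$, such that $\max_{g\in\mathcal F_n}\omega(g)\le Cn^{-1/10}$, while every honest interval for $g(t_0)$ satisfies $\max_{g\in\mathcal F_n}\mathbb E_g|J|\ge c$.*

### 1.2. *Examples of Applications.*

The table gives the orders of the moduli for three families of designs; they are derived in Section 5.4. The implied constants depend only on $t_0$ and, in (a), on $M/m$. In (b) and (c), $n_i=n/s$.

| Design | $\omega(g_*)$ | $\rho(g_*)$ | $\kappa$ |
|---|---|---|---|
| (a) $0<m\le w_i\le M$, any $s\le n$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| (b) windows $[\frac{i-1}{s+1},\frac{i+1}{s+1}]$ | $1\wedge(n^{-1/3}+sn^{-1/2})$ | $1\wedge(n^{-1/3}+sn^{-1/2})$ | $1\wedge sn^{-1/2}$ |
| (c) strata $[\frac{i-1}s,\frac is)$, $s\ge2$ | $1$ | $1\wedge s^{2/3}n^{-1/3}$ | $1$ |

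In (b), the cube-root rate is attainable exactly when $s=O(n^{1/6})$. In (c), the likelihood is unchanged when $g$ is multiplied by a positive function that is constant on each stratum, so the monotone MLE is not unique. Even so, $g(t_0)$ can be estimated consistently, uniformly over a log-Lipschitz class, exactly when $s=o(\sqrt n)$. No honest interval shrinks in that design.

### 1.3. *An Overview of Our Approach.*

The lower bounds in Theorems 1.1–1.3 are two-point bounds. There are two obstacles to attaining them.

First, the likelihood contains up to $n$ unknown constants $\int w_ig$. These need not be identifiable, and splitting the data to estimate them may disconnect the design. We avoid estimating them. Instead, we write $\mathcal E(\psi,\log g)$ as the difference of the minima of two convex population contrasts. Monotonicity makes the empirical contrasts uniformly accurate, so each such functional with $\mathcal E(\psi)\le1$ is estimated with bounded error. Duality then gives upper and lower estimates of the integrals $\int_0^u\log g$, suitably centred.

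Second, passing from a centred $\log g$ to $g$ requires a normalizing constant, which is a nonlinear functional. It is an integral of maxima of concave functions. Our estimates of these functions have errors of unknown dependence, so taking their maxima directly would lose an unbounded factor. We recover each maximum without this loss by comparing the sizes of level sets.

### 1.4. *Organization.*

Section 2 fixes notation. Sections 3 and 4 deal with the two obstacles in turn. Section 5 proves Theorems 1.1–1.3 and verifies the examples. Section 6 proves Theorem 1.4 and shows that the result of Section 3 is false without a shape restriction. Section 7 discusses related work and limitations.

## 2. Notation and Preliminaries.

"Decreasing" means non-increasing, and densities are functions defined at every point of $[0,1]$. An empty interval has length zero. We write $\|Y\|_2$ for $(\mathbb EY^2)^{1/2}$.

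In this section and the next, we list the observations as $X_1,\dots,X_n$ and repeat the measures $\mu_i$ accordingly. Let $F_i$ be the law of $X_i$. For $g\in\mathcal G_B$,
$$e^{-B}\le g\le e^B,\qquad dF_i/d\mu_i\le e^B. \tag{2.1}$$
Since $\operatorname{Var}_\mu\varphi=\frac12\iint(\varphi(x)-\varphi(y))^2\mu(dx)\mu(dy)$, we also have
$$\mathcal E(\varphi\vee0)\le\mathcal E(\varphi),\qquad\mathcal E(\varphi\wedge0)\le\mathcal E(\varphi). \tag{2.2}$$
Put $\varepsilon\triangleq(1-2\alpha)e^{-B/2}$.

**LEMMA 2.1.** *Let $g_0,g_1\in\mathcal G_B$ satisfy $\mathcal E(\log g_1-\log g_0)\le\varepsilon^2$, and suppose that a real parameter differs by $\Delta\ge0$ between them. Then every estimator has risk at least $\Delta/4$ at one of the two densities. Every honest interval satisfies $\mathbb E_{g_0}|J|\ge(\frac12-\alpha)\Delta$.*

PROOF. Let $\delta=\log g_1-\log g_0$. By Taylor's formula, the Kullback–Leibler divergence for $X_i$ is $\int_0^1(1-\tau)\operatorname{Var}_{F_{i,\tau}}(\delta)\,d\tau$, where $F_{i,\tau}\propto g_0^{1-\tau}g_1^\tau\mu_i$. By (2.1), this is at most $\frac12e^B\operatorname{Var}_{\mu_i}\delta$. Pinsker's inequality bounds the total variation distance between the two laws of the data by $\frac12e^{B/2}\varepsilon=\frac12-\alpha$.

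The first claim is now Le Cam's two-point inequality. For the second, $J$ contains both parameter values with $\mathbb P_{g_0}$-probability at least $1-2\alpha-(\frac12-\alpha)$. $\square$

## 3. Estimation of Linear Functionals of $\log g$.

### 3.1. *A Difference of Two Minimum Contrasts.*

Let $\mathcal D$ be the set of decreasing functions $\vartheta:[0,1]\to[-B,0]$. For bounded measurable $h_1,\dots,h_n\ge0$, define
$$Q_h(\vartheta)\triangleq\sum_{i=1}^n\int\Big[h_i(y)\{\vartheta(y)-\vartheta(X_i)\}+h_i(X_i)e^{\vartheta(y)-\vartheta(X_i)}\Big]\mu_i(dy).$$
This function is convex in $\vartheta$. For bounded measurable $\psi$, let $h_i^+$ and $h_i^-$ be the positive and negative parts of $\psi-\int\psi\,d\mu_i$, and set
$$T_\psi\triangleq\inf_{\mathcal D}Q_{h^+}-\inf_{\mathcal D}Q_{h^-}.$$
Every member of $\mathcal D$ is a pointwise limit of piecewise linear members with rational knots and values. Hence the infima and suprema over $\mathcal D$ used here are measurable.

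**PROPOSITION 3.1.** *For every design, every bounded measurable $\psi$ with $\mathcal E(\psi)\le1$, and every $g\in\mathcal G_B$,*
$$\|T_\psi-\mathcal E(\psi,\log g)\|_2\le C .$$

PROOF. Let $\theta=\log g-\log g(0)\in\mathcal D$, so that $F_i=e^\theta\mu_i/\int e^\theta d\mu_i$. There are two steps.

(i) *The population contrasts.* For $\vartheta\in\mathcal D$ and $\delta=\vartheta-\theta$, the normalizing constant cancels in the product
$$\mathbb E\big[h_i(X_i)e^{-\vartheta(X_i)}\big]\int e^\vartheta d\mu_i=\int h_ie^{-\delta}d\mu_i\int e^\delta dF_i .$$
Consequently,
$$\mathbb EQ_h(\vartheta)-\mathbb EQ_h(\theta)=\sum_i\iint h_i(x)\Big[e^{\delta(y)-\delta(x)}-1-\{\delta(y)-\delta(x)\}\Big]\mu_i(dx)F_i(dy)\ge0 .$$
The minimum of $\mathbb EQ_h$ over $\mathcal D$ is therefore
$$\mathbb EQ_h(\theta)=\sum_i\Big[\int h_i\theta\,d\mu_i+\Big(1-\int\theta\,dF_i\Big)\int h_i\,d\mu_i\Big].$$
Since $\int h_i^+d\mu_i=\int h_i^-d\mu_i$, the minima for $h^+$ and $h^-$ differ by exactly $\mathcal E(\psi,\theta)=\mathcal E(\psi,\log g)$. Thus
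$$|T_\psi-\mathcal E(\psi,\log g)|\le\sum_{h\in\{h^+,h^-\}}\sup_{\mathcal D}|Q_h-\mathbb EQ_h|. \tag{3.1}$$

(ii) *The empirical contrasts.* Let $\epsilon_i$ be independent random signs. There is an absolute constant $A$ such that, for all points $z_i\in\mathbb R^2$ and real numbers $a_i$,
$$\Big\|\sup_{I,I'}\Big|\sum_i\epsilon_ia_i1(z_i\in I\times I')\Big|\Big\|_2\le A\Big(\sum_ia_i^2\Big)^{1/2}, \tag{3.2}$$
where $I$ and $I'$ range over intervals. This is the chaining bound for the Vapnik–Chervonenkis class of rectangles, applied to the measure with masses proportional to $a_i^2$. See van der Vaart and Wellner (1996, Corollary 2.2.5, Lemma 2.2.7 and Theorem 2.6.4).

Fix $h\in\{h^+,h^-\}$ and put $\bar h_i=\int h_i\,d\mu_i$. Then $\sum_i\bar h_i^2\le\sum_i\int h_i^2d\mu_i\le1$. By symmetrization (ibid., Lemma 2.3.6), the $L_2$ norm of the supremum in (3.1) is at most twice that of
$$\sup_{\mathcal D}\Big|\sum_i\epsilon_i\bar h_i\vartheta(X_i)\Big|+\sup_{\mathcal D}\Big|\sum_i\epsilon_ih_i(X_i)e^{-\vartheta(X_i)}\int e^\vartheta d\mu_i\Big|. \tag{3.3}$$

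The functions $-\vartheta$, $e^{-\vartheta}$ and $e^\vartheta$ are monotone, nonnegative, and bounded by $B$, $e^B$ and $1$ respectively. Write each as the integral of the indicators of its upper level sets, which are intervals. Let $Y_i\sim\mu_i$ be independent of everything else. Then (3.3) is at most
$$B\sup_I\Big|\sum_i\epsilon_i\bar h_i1(X_i\in I)\Big|+e^B\,\mathbb E_Y\sup_{I,I'}\Big|\sum_i\epsilon_ih_i(X_i)1(X_i\in I,\ Y_i\in I')\Big|.$$
Apply (3.2) conditionally on the $X_i$ and $Y_i$. By (2.1), $\sum_i\mathbb Eh_i(X_i)^2\le e^B$. The last display therefore has $L_2$ norm at most $A(B+e^{3B/2})$. $\square$

### 3.2. *Upper and Lower Estimates via Duality.*

Call $\Phi$ a *perturbation set* if it is a convex set of measurable functions of oscillation at most $1$, and $0\in\Phi$. The next lemma is a version of the duality of Donoho (1994). Its one-sided use follows Cai and Low (2004).

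**LEMMA 3.2.** *Let $\Phi$ be a perturbation set, let $\Lambda$ be a linear functional on bounded measurable functions, and let $r>0$. Suppose that $\Lambda\varphi\le r$ whenever $\varphi\in\Phi$ and $\mathcal E(\varphi)\le1$. Then there is $\psi\in\Phi$ with $\mathcal E(\psi)\le1$ such that*
$$\Lambda\varphi-2r\,\mathcal E(\psi,\varphi)\le3r\qquad\text{for all }\varphi\in\Phi .$$

PROOF. Scaling towards $0$ gives $\Lambda\varphi\le r\max\{1,\mathcal E(\varphi)^{1/2}\}$ on $\Phi$. Hence $\Gamma(\varphi)\triangleq\Lambda\varphi-r\mathcal E(\varphi)$ is at most $r$, and it is negative when $\mathcal E(\varphi)>1$. As $\Gamma(0)=0$, we may choose $\psi\in\Phi$ with $\Gamma(\psi)\ge\max\{0,\sup_\Phi\Gamma-r/n\}$. Then $\mathcal E(\psi)\le1$ and $\Lambda\psi\le r$.

For $\varphi\in\Phi$, we have $\operatorname{osc}(\varphi-\psi)\le2$, so $\mathcal E(\varphi-\psi)\le n$. Expanding the inequality $\Gamma(\psi+(\varphi-\psi)/n)-\Gamma(\psi)\le r/n$ gives
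$$\Lambda(\varphi-\psi)-2r\,\mathcal E(\psi,\varphi-\psi)\le r+r\,\mathcal E(\varphi-\psi)/n\le2r .$$
Add $\Lambda\psi-2r\mathcal E(\psi)\le r$. $\square$

**COROLLARY 3.3.** *Suppose that both $\Lambda$ and $-\Lambda$ satisfy the hypothesis of Lemma 3.2. There are statistics $S^+,S^-$ such that, for all $g\in\mathcal G_B$ and $b\ge1$, with $\theta=\log g$:*

(a) *if $\theta/b\in\Phi$, then $\|(\Lambda\theta-S^+)_++(S^--\Lambda\theta)_+\|_2\le Cbr$;*

(b) *if $-\theta/b\in\Phi$, then $\|(S^+-\Lambda\theta)_++(\Lambda\theta-S^-)_+\|_2\le Cbr$.*

PROOF. Let $\psi$ and $\psi'$ be given by Lemma 3.2 for $\Lambda$ and $-\Lambda$. Put $S^+=2rT_\psi$ and $S^-=-2rT_{\psi'}$. In case (a), taking $\varphi=\theta/b$ gives
$$-2r\,\mathcal E(\psi',\theta)-3br\le\Lambda\theta\le2r\,\mathcal E(\psi,\theta)+3br .$$
Now apply Proposition 3.1. In case (b), take $\varphi=-\theta/b$ instead. $\square$

## 4. Estimation of the Normalizing Constant.

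### 4.1. *The Maximum of a Concave Sequence under Dependent Errors.*

For $p,q\in\mathbb R^{N+1}$, define
$$\mathfrak M(p,q)\triangleq\inf\Big\{z+y:\ z\in\mathbb R,\ y>0,\ \ 100\,\#\{k:p_k\ge z\}<\#\{k:q_k\ge z-y\}\Big\}.$$
This is a finite, locally bounded Borel function. The idea is that the level sets of a concave sequence can shrink abruptly only near its maximum.

**LEMMA 4.1.** *Let $f_0,\dots,f_N$ be a nonrandom concave sequence with maximum $f^*$. Let $\xi_k\ge0$ be arbitrarily dependent random variables with $\|\xi_k\|_2\le\sigma$. There is a random variable $Z\ge0$ with $\mathbb EZ\le204\sigma$ such that:*

(i) *if $p\ge f-\xi$ and $q\le f+\xi$ coordinatewise, then $\mathfrak M(p,q)\ge f^*-Z$;*

(ii) *if $p\le f+\xi$ and $q\ge f-\xi$ coordinatewise, then $\mathfrak M(p,q)\le f^*+4Z$.*

PROOF. Put $d_k=f^*-f_k$ and, for $\lambda>0$, $R(\lambda)=\#\{k:d_k\le\lambda\}\ge1$. We first claim that
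$$R(a\lambda)\le3aR(\lambda),\qquad a\ge1. \tag{4.1}$$
Fix a maximizer of $f$. If exactly $j$ indices on one side of it have $d_k\le\lambda$, then convexity of $d$ allows at most $a(j+1)$ indices on that side with $d_k\le a\lambda$. Adding the two sides gives $R(a\lambda)\le1+a(R(\lambda)+1)$, which implies (4.1).

Let $\mathcal A(\lambda)=\{k:\xi_k>\frac12\max(\lambda,d_k)\}$. By Markov's inequality and (4.1),
$$\mathbb E\,\#\mathcal A(\lambda)\le\frac{4\sigma^2}{\lambda^2}\Big[R(\lambda)+\sum_{j\ge0}4^{-j}R(2^{j+1}\lambda)\Big]\le\frac{52\sigma^2}{\lambda^2}R(\lambda).$$
Define $Z=\inf\{\lambda>0:\#\mathcal A(\lambda)\le R(\lambda)/200\}$. Then $\mathbb P(Z>\lambda)\le(102\sigma/\lambda)^2$, so $\mathbb EZ\le204\sigma$. Since $\#\mathcal A$ decreases and $R$ increases in $\lambda$,
$$\#\mathcal A(\lambda)\le R(\lambda)/200\qquad\text{for every }\lambda>Z. \tag{4.2}$$

(i) Suppose that $y>0$ and $z+y<f^*-Z$. Put $\lambda=f^*-z$, so that $\lambda>Z$ and $y<\lambda$. Consider $k\notin\mathcal A(\lambda)$. If $d_k\le\lambda/2$, then $p_k\ge z$. If $q_k\ge z-y$, then $d_k\le2\lambda+\frac12\max(\lambda,d_k)$, whence $d_k\le4\lambda$. By (4.1) and (4.2),
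$$\#\{p_k\ge z\}\ge\Big(\frac16-\frac1{200}\Big)R(\lambda),\qquad\#\{q_k\ge z-y\}\le\Big(12+\frac1{200}\Big)R(\lambda).$$
So $(z,y)$ is not feasible in the definition of $\mathfrak M$.

(ii) Let $\lambda>Z$ and $k\notin\mathcal A(\lambda)$. Then $p_k\le f^*+\lambda/2$. If also $d_k\le\lambda$, then $q_k\ge f^*-3\lambda/2$. Hence
$$\#\{p_k\ge f^*+\lambda\}\le\frac{R(\lambda)}{200},\qquad\#\{q_k\ge f^*-3\lambda/2\}\ge\frac{199R(\lambda)}{200}.$$
So $z=f^*+\lambda$, $y=5\lambda/2$ is feasible. Let $\lambda\downarrow Z$. $\square$

### 4.2. *From Integrals of $\log g$ to Integrals of $g$.*

Let $\ell$ be either of the functionals $\ell\varphi=\varphi(t_0)$ and $\ell\varphi=\int_0^1\varphi$. With $\theta=\log g$, define
$$H_u\varphi\triangleq\int_0^u(\varphi-\ell\varphi),\qquad I(t)\triangleq\int_0^te^{\theta-\ell\theta}.$$

**PROPOSITION 4.2.** *Let $\Phi$ be a perturbation set and let $r>0$. Suppose that $|H_u\varphi|\le r$ for all $u\in[0,1]$ and all $\varphi\in\Phi$ with $\mathcal E(\varphi)\le1$. For each $t\in(0,1]$ there are statistics $I^\pm(t)$ such that, for all $g\in\mathcal G_B$ and $b\ge1$:*

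(a) *if $\theta/b\in\Phi$, then $\mathbb E(I(t)-I^+(t))_++\mathbb E(I^-(t)-I(t))_+\le Cbr$;*

(b) *if $-\theta/b\in\Phi$, then $\mathbb E(I^+(t)-I(t))_++\mathbb E(I(t)-I^-(t))_+\le Cbr$.*

PROOF. Let $\nu$ be the measure on $[-B,B]$ with density $e^a$ and an additional atom of mass $e^{-B}$ at $-B$. Its total mass is $e^B$. Taylor's formula gives $e^z=e^{-B}+\int(z-a)_+\nu(da)$ for $|z|\le B$.

The function $\eta=\theta-\ell\theta$ is decreasing and $|\eta|\le B$. Hence $\int_0^t(\eta-a)_+=\max_{u\le t}\int_0^u(\eta-a)$, and
$$I(t)=te^{-B}+\int\max_{0\le u\le t}(H_u\theta-au)\,\nu(da). \tag{4.3}$$

Take $N=\lceil1/r\rceil$ and $u_k=kt/N$, $0\le k\le N$. Let $S_k^\pm$ be the statistics of Corollary 3.3 for $\Lambda=H_{u_k}$, and let $p^\pm(a)$ be the vectors with entries $S_k^\pm-au_k$. Set
$$I^\pm(t)\triangleq te^{-B}+\int\mathfrak M\big(p^\pm(a),p^\mp(a)\big)\,\nu(da).$$

For fixed $a$, the sequence $f_k=H_{u_k}\theta-au_k$ is concave. Its maximum $f^*$ is within $2Br$ of the maximum in (4.3). In case (a), Corollary 3.3 gives $p^+\ge f-\xi$ and $p^-\le f+\xi$ with $\|\xi_k\|_2\le Cbr$. Lemma 4.1 then yields
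$$\mathfrak M(p^+,p^-)\ge f^*-Z,\qquad\mathfrak M(p^-,p^+)\le f^*+4Z,\qquad\mathbb EZ\le Cbr .$$
Integrating the resulting bounds on expectations against $\nu$ proves (a). In case (b), the same argument applies with $p^+$ and $p^-$ interchanged. $\square$

## 5. Optimal Lengths and Minimax Risks.

### 5.1. *The Density at a Point.*

Here $\ell\varphi=\varphi(t_0)$, so that $I(1)=1/g(t_0)\in[e^{-B},e^B]$ and $|H_u\varphi|\le\int_0^1|\varphi-\varphi(t_0)|$. Directly from the definitions,
$$\frac{\log g}B\in\Phi(g_0)\ \text{ for }g\in\mathcal G_B,\qquad\pm\frac{\log g}{BK}\in\Phi(g_0)\ \text{ for }g\in\mathcal G_B(g_0,K). \tag{5.1}$$

PROOF OF THEOREM 1.1. *Upper bound.* Apply Proposition 4.2 with $\Phi=\Phi(g_0)$ and $r=\omega(g_0)$. The choice $\varphi(x)=-x/\sqrt n$ shows that $r>0$. By (5.1), part (a) holds with $b=B$ for every $g\in\mathcal G_B$. Markov's inequality then gives $C_1=C_1(B,\alpha)$ such that
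$$[I^-(1)-C_1r,\ I^+(1)+C_1r]\cap[e^{-B},e^B]$$
is honest for $I(1)$.

The length of this interval is at most $2C_1r+(I^+(1)-I(1))_++(I(1)-I^-(1))_+$. By (5.1) and part (b), its expected length is at most $CKr$ on $\mathcal G_B(g_0,K)$. Let $J$ be its image under $x\mapsto1/x$, which is $e^{2B}$-Lipschitz on $[e^{-B},e^B]$. Since $g_0\in\mathcal G_B(g_0,1)$, both upper bounds follow.

*Lower bound.* Choose $\varphi\in\Phi(g_0)$ with $\mathcal E(\varphi)\le1$, $\varphi(t_0)=0$ and $\int|\varphi|\ge\omega(g_0)/2$. Maxima and minima of decreasing functions are decreasing, so $\varphi\vee0$ and $\varphi\wedge0$ belong to $\Phi(g_0)$. By (2.2), we may therefore assume that $\varphi$ has constant sign and that $\int|\varphi|\ge\omega(g_0)/4$.

Let $g_1\propto g_0e^{\varepsilon\varphi}=g_0^{1-\varepsilon}(g_0e^\varphi)^\varepsilon$. This density is decreasing, and it lies in $\mathcal G_B$ because $B/2+1\le B$. Moreover,
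$$\Big|\frac1{g_1(t_0)}-\frac1{g_0(t_0)}\Big|=\int\frac{g_0}{g_0(t_0)}\,|e^{\varepsilon\varphi}-1|\ge c\int|\varphi| .$$
By (2.1), $|g_1(t_0)-g_0(t_0)|\ge c\,\omega(g_0)$. Lemma 2.1 completes the proof. $\square$

PROOF OF THEOREM 1.2. Let $\Phi=\Phi(g_0)\cap(-\Phi(g_0))$. If $\rho(g_0)=0$, then testing $\varphi=\log g_0/(B\sqrt n)$ shows that $g_0$ is constant on $(0,1)$. In that case $g(t_0)=1$ throughout the class, and there is nothing to prove.

Otherwise, apply Proposition 4.2 with $r=\rho(g_0)$. By (5.1), both (a) and (b) hold with $b=BK$ on $\mathcal G_B(g_0,K)$. Hence $\mathbb E|I^+(1)-I(1)|\le CKr$. Project $I^+(1)$ onto $[e^{-B},e^B]$ and take the reciprocal.

For the lower bound, note that $\Phi$ is also closed under $\varphi\mapsto\varphi\vee0$ and $\varphi\mapsto\varphi\wedge0$. The preceding construction thus gives $g_1\propto g_0e^{\varepsilon\varphi}$ with $\varphi\in\Phi$ and $|g_1(t_0)-g_0(t_0)|\ge c\rho(g_0)$. The function $g_0^2/g_1\propto g_0e^{-\varepsilon\varphi}$ is decreasing, so $g_1\in\mathcal G_B(g_0,2)$. Apply Lemma 2.1. $\square$

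### 5.2. *The Distribution Function.*

From now on, $\ell\varphi=\int_0^1\varphi$.

PROOF OF THEOREM 1.3(i). *Upper bound.* Apply Proposition 4.2 with $\Phi=\{\varphi:V(\varphi)\le1\}$ and $r=\kappa>0$. Both (a) and (b) hold with $b=B$ throughout $\mathcal G_B$. Since $G(t)=I(t)/I(1)$, let $\hat G(t)$ be the ratio of $I^+(t)$, projected onto $[0,e^B]$, to $I^+(1)$, projected onto $[e^{-B},e^B]$. Its risk is at most $C\kappa$, and Markov's inequality gives the interval.

As $G$ is $e^B$-Lipschitz, we may take $\hat G$ piecewise constant on a grid of mesh at most $\kappa$. For $v$ right-continuous, which is no loss, $\int vg=v(1)-\int G\,dv$. Substituting $\hat G$ gives risk at most $CV(v)\kappa$.

*Lower bound.* Choose $u$ and $\varphi$ with $V(\varphi)\le1$, $\mathcal E(\varphi)\le1$ and $|H_u\varphi|\ge\kappa/2$. Write $\varphi=\varphi_1-\varphi_0$, where each $\varphi_j$ is decreasing with oscillation at most $1$. Let $g_j\propto e^{\varepsilon\varphi_j}$, with distribution function $G_j$. Suppose that $D=\max|G_1-G_0|$ is attained at $x_0$.

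We have $\log g_1-\log g_0=(g_1-g_0)q$, where
$$q=\int_0^1\frac{d\tau}{\tau g_1+(1-\tau)g_0}$$
is increasing and $0<q\le e$. The second mean value theorem gives $|\int_0^x(\log g_1-\log g_0)|\le2eD$ for all $x$. Therefore $\varepsilon|H_u\varphi|\le4eD$, and $D\ge c\kappa$.

To move this separation from $x_0$ to $t$, put $\tilde g_j\propto g_j\cdot(1+1_{[0,x_0]})$. All four densities lie in $\mathcal G_B$. Each of the pairs $(g_0,g_1)$ and $(\tilde g_0,\tilde g_1)$ has log-ratio $\varepsilon\varphi$ plus a constant, so Lemma 2.1 applies to both.

If $x_0\ge t$, then $\tilde G_j(t)=2G_j(t)/(1+G_j(x_0))$. Hence
$$\Big|\log\frac{\tilde G_1(t)}{\tilde G_0(t)}-\log\frac{G_1(t)}{G_0(t)}\Big|\ge\frac D2 .$$
One of these logarithms has absolute value at least $D/4$. By (2.1), the corresponding distribution functions differ at $t$ by at least $e^{-B}tD/4$. If $x_0<t$, use $1-\tilde G_j(t)=(1-G_j(t))/(1+G_j(x_0))$ in the same way to obtain $e^{-B}(1-t)D/4$. $\square$

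### 5.3. *Truncation Designs.*

PROOF OF THEOREM 1.3(ii). Choose $u$ and $\varphi$ as above, with sign such that $H_u\varphi\ge\kappa/2$. Let $\varphi^*$ be the slope of the least concave majorant of $x\mapsto\int_0^x\varphi$ on $[0,1]$, and let $D(x)=\int_0^x(\varphi^*-\varphi)$. Then $D\ge0$, $D(1)=0$ and $D\,d\varphi^*=0$. In particular, $H_u\varphi^*\ge\kappa/2$. Also, $\varphi^*$ is decreasing and $\operatorname{osc}\varphi^*\le1$.

Let $[a,b]\subset[0,1]$, and let $\bar\varphi$ be the average of $\varphi^*$ over it. Integration by parts gives
$$\int_a^b(\varphi^*-\varphi)(\varphi^*-\bar\varphi)=D(b)\{\varphi^*(b-)-\bar\varphi\}-D(a)\{\varphi^*(a+)-\bar\varphi\}\le0 .$$
Under the uniform law on $[a,b]$, this says that $\operatorname{Var}\varphi^*\le\operatorname{Cov}(\varphi,\varphi^*)$, so $\operatorname{Var}\varphi^*\le\operatorname{Var}\varphi$. Every $\mu_i$ is such a law, and hence $\mathcal E(\varphi^*)\le1$.

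For $0\le\tau\le\varepsilon$, the density $g_\tau\propto g_0e^{\tau\varphi^*}$ lies in $\mathcal G_B$, and
$$\frac d{d\tau}G_\tau(t)=\int_0^t\!\!\int_t^1\{\varphi^*(x)-\varphi^*(y)\}g_\tau(x)g_\tau(y)\,dy\,dx\ge e^{-2B}H_t\varphi^* .$$
The function $x\mapsto H_x\varphi^*$ is concave and vanishes at $0$ and $1$. So $H_t\varphi^*\ge\min(t,1-t)\kappa/2$. Apply Lemma 2.1 to $g_0$ and $g_\varepsilon$. $\square$

### 5.4. *Rates in the Examples.*

All three moduli are at most $1$. Membership of $\Phi(g_*)$ requires $\varphi(y)-\varphi(x)\le y-x$ for $x<y$. In $\rho(g_*)$, the shape condition is that $\varphi$ be $1$-Lipschitz.

If $\mu$ is uniform on two disjoint cells of equal length, on which $\varphi$ has averages $a,a'$ and variances $v,v'$, then
$$\operatorname{Var}_\mu\varphi=\tfrac14(a-a')^2+\tfrac12(v+v'). \tag{5.2}$$

*Design (b).* Use the $s+1$ cells of length $1/(s+1)$. If $\mathcal E(\varphi)\le1$, then (5.2) and the Cauchy–Schwarz inequality give $\sum|a_k-a_{k+1}|\le2s/\sqrt n$ and $\sum v_k\le2s/n$. Thus $\varphi$ is the sum of a constant, a function bounded by $2s/\sqrt n$, and a function of $L_2$ norm at most $\sqrt{2/n}$. This bounds $\kappa$.

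Let $l=\min(t_0,1-t_0)n^{-1/3}$. For $\varphi\in\Phi(g_*)$, the value $\varphi(t_0)$ is at most the average over $[t_0-l,t_0]$ plus $l$, and at least the average over $[t_0,t_0+l]$ minus $l$. It is therefore within $l+2s/\sqrt n+\sqrt{2/(nl)}$ of the constant. This bounds $\omega(g_*)$, and hence $\rho(g_*)$. The functions $(1\wedge sn^{-1/2})x$ and $(l-|x-t_0|)_+$ have $\mathcal E\le1$ and give the matching lower bounds.

*Design (a).* Here $\mathcal E$ is within a factor $M/m$ of the form of design (b) with $s=1$.

*Design (c).* The indicator of the first $\lfloor s/2\rfloor$ strata has $\mathcal E=0$, so $\omega(g_*)$ and $\kappa$ are of order $1$.

Let $\varphi$ be $1$-Lipschitz with $\mathcal E(\varphi)\le1$, and let $b_k\le1/(2s)$ be its largest deviation from its average on stratum $k$. That stratum contributes at least $nb_k^3/3$ to $\mathcal E(\varphi)$. By continuity and Hölder's inequality, $\operatorname{osc}\varphi\le2\sum b_k\le2s^{2/3}(3/n)^{1/3}$.

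Conversely, let $l=\min\{1/(2s),(ns)^{-1/3}\}$. Let $\varphi'=1$ on $[k/s-l,k/s]$ for $1\le k<s$, and $\varphi'=0$ elsewhere. Then $\mathcal E(\varphi)\le nsl^3\le1$, and
$$\int|\varphi-\varphi(t_0)|\ge\int_0^{1/2}\{\varphi(x+\tfrac12)-\varphi(x)\}\,dx=\int_0^1\min(u,1-u)\varphi'(u)\,du\ge\frac{sl}{16}.$$

## 6. Two Impossibility Results.

### 6.1. *Failure of Adaptation to Every Density.*

We use the chi-square method for mixtures; see Ingster and Suslina (2003).

PROOF OF THEOREM 1.4. Let $d$ be a large even integer. Divide $[0,1]$ into equal consecutive cells $A_0,\dots,A_{3d}$, so that $t_0$ is the midpoint of a cell. For $0\le j<d$, take $m$ observations with weight $1_{A_{3j}\cup A_{3j+2}}$ and $m$ with weight $1_{A_{3j+1}\cup A_{3j+3}}$. Here $m=\lfloor\gamma d^{3/2}\rfloor$, with $\gamma=\gamma(\alpha)>0$ chosen below. Thus $n=2dm$ is of order $d^{5/2}$.

A density that is constant on cells is specified by the three successive drops of its logarithm in each block $A_{3j},\dots,A_{3j+3}$. Put $\beta=1/d$. Let $\mathcal F_n$ consist of the $2^d$ densities for which each block has drops $(\beta,0,0)$ or $(0,0,\beta)$. Let $\bar g$ have drops $(0,\beta/2,0)$ in every block. All of these densities lie in $\mathcal G_{B/2}$.

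(i) *The moduli are small.* Let $g\in\mathcal F_n$ and $\varphi\in\Phi(g)$ with $\mathcal E(\varphi)\le1$. Let $a_k$ be the average of $\varphi$ on $A_k$. In each block, $g$ is constant on the first three cells or on the last three, and $\varphi$ decreases there. The four averages in block $j$ therefore have range at most
$$|a_{3j}-a_{3j+2}|+|a_{3j+1}-a_{3j+3}|.$$
By (5.2), these ranges sum to at most $\sqrt{8d/m}$, and each within-cell variance is at most $2/m$. As $\varphi$ is monotone on the cell containing $t_0$, the value $\varphi(t_0)$ is a median there, and lies within one standard deviation of the average. Hence $\omega(g)\le6\sqrt{d/m}\le Cn^{-1/10}$.

(ii) *The mixture is close to $\bar g$.* Only the cells in which the observations fall are informative. Let $\pi(x)=e^x/(1+e^x)$. In each block, the two samples have left-cell probabilities $(\pi(\beta),\pi(0))$ or $(\pi(0),\pi(\beta))$ under $\mathcal F_n$. Under $\bar g$, both equal $p=\pi(\beta/2)$. Put
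$$u=\frac{\pi(\beta)-p}{\sqrt{p(1-p)}},\qquad v=\frac{\pi(0)-p}{\sqrt{p(1-p)}},$$
so that $u-v=O(\beta)$ and $u+v=O(\beta^2)$.

Under the uniform mixture over $\mathcal F_n$, the blocks are independent. For one block, the second moment of the likelihood ratio with respect to $\bar g$ is
$$\tfrac12\big[(1+u^2)^m(1+v^2)^m+(1+uv)^{2m}\big]\le e^{m(u+v)^2/2}\cosh\frac{m(u-v)^2}2\le e^{A'm^2\beta^4},$$
where $A'$ is an absolute constant. The total chi-square divergence is at most $e^{A'\gamma^2}-1$. Choose $\gamma$ so that the total variation distance is at most $\frac12-\alpha$.

(iii) *The parameter values are separated.* As $d\to\infty$, $g(1/2)\to1/(2\sinh\frac12)$ uniformly on $\mathcal F_n$, whereas $\bar g(1/2)\to1/(4\sinh\frac14)$. For large $d$, the gap exceeds $1/50$. Draw $g$ uniformly from $\mathcal F_n$. By (ii), an honest interval contains both $g(1/2)$ and $\bar g(1/2)$ with probability at least $\frac12-\alpha$. Its expected length, averaged over $\mathcal F_n$, is thus at least $(1-2\alpha)/100$. $\square$

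### 6.2. *Failure without a Shape Restriction.*

When $\mathcal E(\psi)=1$, the functional $\mathcal E(\psi,\cdot)$ changes by at most $1$ under any perturbation $\varphi$ with $\mathcal E(\varphi)\le1$. One might therefore expect Proposition 3.1 to hold for all densities bounded away from zero and infinity. It does not.

**PROPOSITION 6.1.** *Let $\mathcal H$ be the class of densities on $[0,1]$ with $\sup g\le e^2\inf g$. For every $R>0$ there are a design and a bounded $\psi$ with $\mathcal E(\psi)=1$ such that*
$$\inf_T\sup_{g\in\mathcal H}\mathbb E_g|T-\mathcal E(\psi,\log g)|\ge R .$$

PROOF. Divide $[0,1]$ into $2+N(L-1)$ equal cells. Arrange them into $N$ chains of $L$ links, which share their two end cells and are otherwise disjoint. For each link, take one observation whose weight is the indicator of its two cells. Let $\psi=2(L-j)/\sqrt{NL}$ on cell $j$ of each chain, $0\le j\le L$. By (5.2), $\mathcal E(\psi)=1$.

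Consider $g\propto e^\theta$, where $\theta$ is constant on cells and has values $z_0=\Delta,z_1,\dots,z_{L-1},z_L=0$ along a chain. The vector $z=(z_1,\dots,z_{L-1})\in[-1,1]^{L-1}$ may differ between chains, and $\Delta\in[0,1]$. Then $g\in\mathcal H$ and $\mathcal E(\psi,\log g)=\frac12\Delta\sqrt{N/L}$.

On one chain, let $y_j=1$ if observation $j$ falls in cell $j-1$, and $y_j=0$ otherwise. Put $\nabla y=(y_{j+1}-y_j)_{1\le j<L}$. Then
$$\mathbb P(y\mid z)=\frac{e^{\Delta y_1+\nabla y\cdot z}}{W_\Delta(z)},\qquad W_\Delta(z)=e^{-(z_1+\dots+z_{L-1})}\prod_{j=1}^L(e^{z_{j-1}}+e^{z_j}).$$
For nonconstant $y$, the vectors $\nabla y$ are distinct and nonzero. Distinct exponentials are linearly independent on the cube $[-1,1]^{L-1}$. So there is a bounded function $\chi$ on the cube with $\int\chi=0$ and
$$\int e^{\nabla y\cdot z}\chi(z)\,dz=y_1\int e^{\nabla y\cdot z}dz\qquad\text{for every nonconstant }y.$$

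For small $\Delta$, draw $z$ independently on each chain from the density proportional to $W_\Delta(z)\{1+(e^{-\Delta}-1)\chi(z)\}$. The marginal law of $y$ then satisfies
$$P_\Delta(y)\propto P_0(y)\exp\{\Delta\,1(y=(1,\dots,1))\}.$$

When $\Delta=0$, the two constant outcomes have equal probabilities given $z$, and the product of these is at most $4^{-L}$. Hence $p\triangleq P_0(1,\dots,1)\le2^{-L}$. The Kullback–Leibler divergence of $P_0$ from $P_\Delta$ is $\log(1+p(e^\Delta-1))-p\Delta\le2^{-L}\Delta^2$.

Take $\Delta^2=2^{L-1}/N$, with $N$ large depending on $L$. The two mixture laws of the data are then within total variation distance $1/2$. The functional equals $0$ under one prior and $\frac12(2^{L-1}/L)^{1/2}$ under the other. The maximal risk is at least a quarter of this gap, which tends to infinity with $L$. $\square$

## 7. Discussion.

### 7.1. *Comparison with Earlier Work.*

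1. Chan et al. (2018, 2021) obtain an exact limit law for particular estimators in regular designs. Our results hold only up to constants, but they concern all procedures, all designs and all sample sizes. The root-$n$ rate for $\int w_ig$, on which their 2018 proof rests, is replaced in general by the bound $CV(w_i)\kappa$. Wu and Mao (1996) and Efromovich (2004) give asymptotic minimax results for smooth densities under selection bias.

2. The description of minimax risk by a modulus of continuity is due to Donoho and Liu (1991) and Donoho (1994). Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) obtain versions with universal constants, under convexity conditions on the family of laws or on its parametrization. For $s\ge2$, the attainable vectors of sample distributions do not form a convex set in general. Proposition 6.1 shows that convexity in $\log g$ is not a substitute. The Gaussian approximation of Nussbaum (1996) is also unavailable, since it needs smoothness above $1/2$, which excludes jumps.

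3. The benchmark in Theorem 1.1 is that of Cai, Low and Xia (2013). Hengartner and Stark (1995) constructed finite-sample confidence bands for a monotone density from an unbiased sample.

4. Nguyen, Wainwright and Jordan (2010) estimate divergences by the optimal value of an empirical convex program, and Proposition 3.1 uses the same general idea. Cai, Chen and Zhu (2024) estimate the extreme value of a convex function under Gaussian noise. To our knowledge, the contrasts $Q_h$ and the treatment of arbitrary dependence in Lemma 4.1 are new.

### 7.2. *Concluding Remarks.*

Our procedures use the bound $B$, and some such restriction is necessary. Take one sample with $w_1(x)=x$. As $\delta\downarrow0$, the law of the data under $\frac12g_0+\frac1{2\delta}1_{[0,\delta]}$ converges in total variation to that under $g_0$, while the value at $t_0$ is halved. An interval with coverage over all decreasing densities therefore cannot shrink in this design.

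The constants in our proofs are large, and the procedures would need numerical calibration before practical use. We have not obtained sharp constants or limit laws. It also remains open to characterize the designs in which one interval for $g(t_0)$ attains $\omega(g)$ at every density; Theorem 1.4 shows that not all do.
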